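# Stochastic Equicontinuity for Discontinuous Functions of Mixingale Arrays

Claude

*Autonomous unpublished manuscript*

#### Abstract

We extend Pollard's uniform entropy theorem to adapted heterogeneous arrays that are mixingales in total variation. Suppose that the envelope of the function class has bounded $q$th moments for some $q>2$. Let the nonincreasing sequence $\psi_m$ bound, in $L^q$, the envelope-weighted variation distance between the law of an observation and its conditional law $m$ periods earlier. If $\sum_m\psi_m\sqrt{(\log m)/m}<\infty$, the empirical process is stochastically equicontinuous over every countable class with a finite uniform entropy integral. No continuity, mixing or conditional density is assumed, and neither $q$ nor the rate depends on the size of the class. Among the rates $m^{-1/2}(\log m)^{-\gamma}$, the resulting condition $\gamma>3/2$ is also necessary, even for the empirical distribution function of a stationary ergodic sequence. The central limit theorem for a single function needs only $\gamma>1$.

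## 1 Introduction

For independent observations, the theorem of Pollard (1982) gives stochastic equicontinuity for every suitably measurable class with a square integrable envelope and a finite uniform entropy integral. The entropy condition does not involve the distribution of the data, and it allows the indicator functions that arise in threshold and quantile models. It is natural to ask how much dependence this theorem can tolerate, and whether it tolerates as much as the ordinary central limit theorem.

Hansen (1996) studied stochastic equicontinuity for mixingales, whose dependence is restricted only through forecasts of single observations. His functions are Lipschitz of order $\lambda$ in an $a$-dimensional parameter, and his mixingale numbers are summable in $L^q$ for some $q>a/\lambda$. He pointed out that this leaves out discontinuous functions such as those of threshold models.

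Most results for discontinuous functions use other dependence conditions. Arcones and Yu (1994), Doukhan, Massart and Rio (1995) and Rio (1998) treat stationary absolutely regular sequences with summable coefficients. For mixing arrays see Andrews and Pollard (1994), Scholze and Steland (2024) and Palm and Nagler (2025). Nishiyama (2000) and Bae, Jun and Levental (2010) study martingale differences under regularity conditions on the conditional variances. For functions of independent shocks, Doukhan and Surgailis (1998) and Wu (2008) treat distribution functions, while Hagemann (2014) and Phandoidaen and Richter (2022) give bracketing results.

This paper proves Pollard's theorem for mixingales. We use a stronger version of the mixingale inequality, in which the error in forecasting the law of one observation is measured in weighted total variation. In return, the functions may be discontinuous, any $q>2$ will do, and the mixingale numbers need only satisfy
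$$\sum_{m\ge1}\psi_m\sqrt{\frac{\log(m+1)}{m}}<\infty. \tag{1}$$
In particular they need not be summable. The conditional laws may be singular with respect to the marginal laws at every lag.

For a stationary ergodic sequence, (1) without the logarithm implies the central limit theorem (Maxwell and Woodroofe, 2000). We show that the logarithm cannot be removed from the uniform theorem. At the rate $\psi_m=Cm^{-1/2}(\log(m+1))^{-3/2}$ the Kolmogorov–Smirnov statistic can fail to be tight, although every bounded function satisfies the central limit theorem.

The proof starts from McLeish's (1975) decomposition into martingales, taken along dyadic lags as in Peligrad and Utev (2005). These martingales cannot be bounded one at a time using entropy alone, because a martingale can locate an unfavorable indicator function by bisection. The main step is to modify the decomposition by a stopping rule, in the spirit of Gundy (1968), so that each term is conditionally dominated by the marginal law.

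For the dominated terms we use methods of online learning. The closest bound, due to Block, Dagan, Golowich and Rakhlin (2022), loses logarithms of the sample size. We therefore prove the version that we need, and credit its ingredients in the Appendix.

Section 2 states the main results. Section 3 applies them to mixing arrays, near-epoch dependent arrays and threshold models. Section 4 concludes, and the Appendix contains the proofs.

## 2 Main Theory

### 2.1 Function Class and Stochastic Equicontinuity

Let $\{X_{ni}:1\le i\le n\}$ take values in a Polish space $\mathcal X$. For each $n$, let $\{\mathcal F_{ni}:-\infty<i\le n\}$ be a filtration such that $X_{ni}$ is $\mathcal F_{ni}$-measurable. Let $F$ be a countable class of Borel functions with a Borel envelope $b$, so that $|f|\le b$ and $0<b<\infty$. The results extend to pointwise measurable classes by the usual limiting argument.

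Let $N(\epsilon)$ be the supremum, over finitely supported probability measures $Q$, of the number of $L^2(Q)$ balls of radius $\epsilon\|b\|_{L^2(Q)}$ needed to cover $F$.

**Assumption 1** $\displaystyle J=\int_0^1\sqrt{1+\log N(\epsilon)}\,d\epsilon<\infty.$

This is Pollard's condition. It holds for Vapnik–Chervonenkis (VC) classes of any dimension and for their convex hulls (van der Vaart and Wellner, 1996, Section 2.6). Put
$$\nu_nf=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_{ni})-Ef(X_{ni})\big),\qquad \rho_n(f)=\frac1n\sum_{i=1}^nE|f(X_{ni})|.$$

**Condition 1** (Stochastic Equicontinuity)
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ E\sup_{f,f'\in F,\ \rho_n(f-f')\le\delta}|\nu_nf-\nu_nf'|=0.$$

Condition 1 implies the same statement for any larger seminorm, such as the $L^2$ analogue of $\rho_n$.

### 2.2 Mixingales in Variation

For a signed measure $\xi$, write $\xi g=\int g\,d\xi$, $v(\xi)=|\xi|(\mathcal X)$ and $v_b(\xi)=\int b\,d|\xi|$. For a random variable $Z$, write $\|Z\|_q=(E|Z|^q)^{1/q}$. Using regular conditional laws, define
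$$\Delta_{ni}(m)=v_b\big(P(X_{ni}\in\cdot\mid\mathcal F_{n,i-m})-P(X_{ni}\in\cdot)\big).$$

**Assumption 2** For some $2<q<\infty$ and finite constants $\psi_0\ge\psi_1\ge\cdots$, and for all $n$, $i$ and $m\ge1$,
$$\|b(X_{ni})\|_q\le\psi_0,\qquad\|\Delta_{ni}(m)\|_q\le\psi_m. \tag{2}$$

The variable $\Delta_{ni}(m)$ is the supremum of $|E(g(X_{ni})\mid\mathcal F_{n,i-m})-Eg(X_{ni})|$ over $|g|\le b$. Thus (2) is the mixingale inequality of McLeish (1975) and Andrews (1988) with a supremum inside the norm. Unlike a mixing condition, it involves only one future observation at a time.

### 2.3 Results

Our first result is a maximal inequality that holds at any rate of decay.

**Theorem 1** *Under Assumptions 1 and 2, for every $n$,*
$$E\sup_{f\in F}|\nu_nf|\le C_q\,J\left(\psi_0+\sum_{m=1}^n\psi_m\sqrt{\frac{\log(m+1)}m}\right),$$
*where $C_q$ depends only on $q$.*

**Theorem 2** *Assumptions 1 and 2 and the rate (1) imply Condition 1. Suppose in addition that $X_{ni}=X_i$, where $(X_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, and that $\mathcal F_{ni}=\sigma(X_j:j\le i)$. Then $\nu_n$ converges weakly in $\ell^\infty(F)$ to a tight centered Gaussian process.*

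An $L^2$ condition suffices if there is polynomial slack. Suppose that $\|\Delta_{ni}(m)\|_2\le Cm^{-a}$ for some $a>1/2$, and that $\|b(X_{ni})\|_r$ is bounded for some $r>2$. Then $\|\Delta_{ni}(m)\|_r$ is bounded, and Hölder's inequality gives (1) and (2) for $q$ slightly above 2.

The next result shows that the rate is sharp on the logarithmic scale.

**Theorem 3** *There is a strictly stationary ergodic sequence $(X_i)$, uniformly distributed on $[0,1]$, with the following properties for its natural filtration and $b=1$.*

1. *Almost surely, $\Delta_{ni}(m)\le Cm^{-1/2}(\log(m+1))^{-3/2}$ for all $m\ge1$.*
2. *The conditional density of $X_i$ given the past lies between $1/2$ and $3/2$.*
3. *For every bounded Borel function $f$, $\nu_nf$ has a normal limit, possibly degenerate.*
4. *Along a subsequence, $\sup_x|\nu_n1_{[0,x]}|\to\infty$ in probability.*

Consequently, for each $q>2$, the rate $\psi_m=O(m^{-1/2}(\log m)^{-\gamma})$ guarantees Condition 1 under Assumptions 1 and 2 **if and only if $\gamma>3/2$.**

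The source of the logarithm is as follows. A predictable perturbation of mass $\psi_m$ fits inside an interval of length about $\psi_m$. This leaves room for about $\log m$ steps of bisection, and these steps enlarge the supremum by a factor of order $\sqrt{\log m}$.

## 3 Applications

### 3.1 Mixing Arrays

Define
$$\beta_m=\tfrac12\sup_{n,i}E\,v\big(P(X_{ni}\in\cdot\mid\mathcal F_{n,i-m})-P(X_{ni}\in\cdot)\big).$$
For the natural filtration, these numbers are no larger than the coefficients of absolute regularity.

Let $\pi$ and $\pi'$ denote the two laws in this display, and suppose that $\|b(X_{ni})\|_r\le B$ with $q<r\le\infty$. For finite $r$, Hölder's inequality gives
$$v_b(\pi-\pi')\le v(\pi-\pi')^{1-1/r}(\pi b^r+\pi'b^r)^{1/r}.$$
A second application, together with $v(\pi-\pi')\le2$, yields
$$\|\Delta_{ni}(m)\|_q\le2B\beta_m^{1/q-1/r}. \tag{3}$$
For $r=\infty$, (3) is immediate. Taking $q$ close to 2 gives the following result.

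**Theorem 4** *Suppose that Assumption 1 holds, that $\sup_{n,i}\|b(X_{ni})\|_r<\infty$ for some $2<r<\infty$, and that $\beta_m=O(m^{-a})$ with $a>r/(r-2)$. Then Condition 1 holds.*

The exponent $r/(r-2)$ is the one obtained by Arcones and Yu (1994) for VC classes of stationary absolutely regular sequences.

### 3.2 Near-Epoch Dependent Arrays

Let $\{Y_{nj}:j\in\mathbb Z\}$ have absolute regularity coefficients bounded by a nonincreasing sequence $\beta^Y_m$. Let $X_{ni}$ be adapted to $\mathcal F_{ni}=\sigma(Y_{nj}:j\le i)$. Suppose that, for some fixed $\ell\ge1$, the conditional law of $X_{ni}$ given $\mathcal F_{n,i-\ell}$ is $\Gamma_{ni}(Z_{ni})$. Here $Z_{ni}$ is a random vector and $\Gamma_{ni}$ is a nonrandom probability kernel. Put $Z_{ni}^m=E(Z_{ni}\mid Y_{nj}:|j-i|\le m)$.

**Assumption 3** For some $p\ge0$, some finite $s>2(p+1)$ and a nonincreasing sequence $\varphi_m$, uniformly in $n$ and $i$:

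1. $v_b(\Gamma_{ni}(z))\le C(1+|z|)^p$ and $v_b(\Gamma_{ni}(z)-\Gamma_{ni}(z'))\le C(1+|z|+|z'|)^p|z-z'|$.
2. $\|Z_{ni}\|_s\le C$, $\|b(X_{ni})\|_{s/(p+1)}\le C$ and $\|Z_{ni}-Z_{ni}^m\|_s\le\varphi_m$.
3. $\sum_m\big(\varphi_m+(\beta_m^Y)^{1/s}\big)\sqrt{\log(m+1)/m}<\infty$.

**Theorem 5** *Assumptions 1 and 3 imply Condition 1.*

The near-epoch results of Hansen (1996) allow a strong mixing base. They require Lipschitz functions and at least $\sum\varphi_m^{1/2}<\infty$. Theorem 5 places the smoothness on the conditional law instead, and allows $\varphi_m=m^{-a}$ for every $a>1/2$.

### 3.3 Threshold Models

Consider the vector linear process $x_i=\eta_i+\sum_{j\ge1}A_j\eta_{i-j}$, and put $X_i=(x_i,\dots,x_{i-\ell+1})$ and $b(x)=C(1+|x|)^p$. Let the $\eta_i$ be i.i.d. and centered, with a finite moment of order $s>2(p+1)$. Suppose that they have a continuously differentiable density $w$ with $\int(1+|x|)^p|\nabla w(x)|\,dx<\infty$.

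The vector $X_i$ is the sum of an $\mathcal F_{i-\ell}$-measurable vector $Z_i$ and an invertible linear image of $(\eta_i,\dots,\eta_{i-\ell+1})$. Hence $\Gamma$ is a location family, and integrating the gradient of its density along a segment gives part 1 of Assumption 3. By Burkholder's inequality, $\varphi_m=O\big((\sum_{j>m-\ell}|A_j|^2)^{1/2}\big)$. Therefore Condition 1 holds for every class satisfying Assumption 1 with this envelope, provided that
$$|A_j|=O\big(j^{-1}(\log j)^{-\gamma}\big)\quad\text{for some }\gamma>3/2.$$
We do not claim that this rate is optimal within the linear model.

With $p=2$, the result covers the threshold regression scores $z_k(y-z'\theta_1)1\{z'\theta_2>\theta_3\}$, where $y$ and $z$ are components of $X_i$ and $\theta_1$ is bounded. The required moments and rate do not depend on the dimension of $\theta$.

## 4 Conclusion

For mixingales in variation, Pollard's entropy condition gives stochastic equicontinuity with no trade-off between the size of the class and either the moments or the memory of the data. Relative to the condition $\sum\psi_m/\sqrt m<\infty$ for a single function, uniformity costs a factor $\sqrt{\log m}$, and this power of the logarithm is exact.

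Assumption 2 is stronger than a mixingale condition imposed on each function separately, so our results do not contain Hansen's. We have not determined the boundary on scales finer than powers of $\log m$, nor the critical power of the logarithm when $q=2$.

## 5 Appendix

The letters $C$ and $c$ denote positive absolute constants, and $C_q$ denotes a constant depending only on $q$. Their values may change from line to line.

In the two lemmas, $G$ is a countable class of Borel functions bounded by 1. For every finitely supported $Q$, it can be covered by $N(\epsilon)$ balls of radius $\epsilon$ in $L^2(Q)$, with arbitrary centers. The function $N$ is nonincreasing and satisfies Assumption 1. By monotone convergence, it suffices to prove the lemmas for finite $G$.

**Lemma 1** *Let $(a_t,Y_t,\varepsilon_t)$, $t\le T$, be adapted to a filtration $(\mathcal H_t)$, with $a_t$ real and $Y_t\in\mathcal X$. Suppose that $\varepsilon_t$ is a fair sign independent of $(\mathcal H_{t-1},a_t,Y_t)$, and that*
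$$\sum_tEa_t^2\le1,\qquad E\big(a_t^21_A(Y_t)\mid\mathcal H_{t-1}\big)\le\mu_t(A)\quad\text{for all Borel }A,$$
*where the measures $\mu_t$ are nonrandom and $\sum_t\mu_t(\mathcal X)\le K$, with $K\ge1$. If $E\sup_g\sum_ta_t^2g(Y_t)^2\le\sigma^2$ and $0<\sigma\le1$, then*
$$E\sup_{g\in G}\Big|\sum_t\varepsilon_ta_tg(Y_t)\Big|\le\omega(\sigma)\sqrt{\log(eK)}.$$
*The nondecreasing function $\omega$ depends only on $N(\cdot)$, and satisfies $\omega(1)\le CJ$ and $\omega(0+)=0$.*

The proof describes a function by listing the mistakes of a prediction rule, following Littlestone (1988) and Ben-David, Pál and Shalev-Shwartz (2009). The rule counts shattered configurations, as in Alon et al. (1997), Alon, Hanneke, Holzman and Moran (2021), and Goel et al. (2023). Chaining with randomized descriptions, and the allocation of errors across scales, follow Alon, Ben-Eliezer et al. (2021) and Block, Dagan and Rakhlin (2021).

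#### Proof of Lemma 1.

Let $g^*$ be a random maximizer, and put $\Lambda=\log(eK)$.

We use the following fact twice. Let $(Z_c)$ be a countable family with $Ee^{Z_c}\le1$, and let the lengths $|c|$ satisfy $\sum_ce^{-|c|}\le1$. Then for any random index $c^*$,
$$EZ_{c^*}\le E|c^*|. \tag{4}$$
Indeed, $E\exp(Z_{c^*}-|c^*|)\le1$, and Jensen's inequality applies.

*Step 1: A potential.* Fix $j\ge1$. The label of $g$ at $x$ is $\lfloor2^jg(x)\rfloor$ modulo 10. Two labels are *apart* if their cyclic distance is at least 2. Function values whose labels are apart differ by at least $2^{-j}$.

For $V\subset G$, let $S_V(x_1,\dots,x_r)$ count the sequences $(D_1,\dots,D_r)$ with two properties:

- each $D_l$ is an unordered pair of labels that are apart;
- every element of $D_1\times\dots\times D_r$ is the label vector at $(x_1,\dots,x_r)$ of some $g\in V$.

For $r=0$, put $S_V=1\{V\ne\emptyset\}$. The function $S_V$ is symmetric in its arguments, increasing in $V$, and at most $35^r$.

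Suppose that $S_G(x_1,\dots,x_r)>0$, and choose $2^r$ functions realizing one such product. Under the uniform measure on the $x_l$, two of them are at distance at least $2^{-j}/2$ if their labels differ in $r/4$ or more places. By Hoeffding's inequality, a ball of radius $2^{-j}/5$ therefore contains at most $2^re^{-r/8}$ of them. It follows that
$$r\le d_j:=1+8\log N(2^{-j}/5).$$

Fix $p\in(0,1]$ and set
$$\alpha=d_j\Lambda/p,\qquad\theta=2\log(20/p),\qquad\lambda=2\alpha e^\theta.$$
With $\mu_{>t}=\sum_{l>t}\mu_l$, define
$$\Phi_t(V)=\sum_{r\ge0}\frac{\lambda^r}{r!}\int S_V\,d\mu_{>t}^{\otimes r}.$$
Define $\Phi_t(V;x)$ in the same way, with integrand $S_V(x_1,\dots,x_r,x)$. For nonempty $V$ we have $\Phi_t(V)\ge\Phi_T(V)=1$. Expanding $(\mu_{>t}+\mu_t)^{\otimes r}$ gives
$$\Phi_{t-1}(V)\ge\Phi_t(V)+\lambda\int\Phi_t(V;x)\,\mu_t(dx). \tag{5}$$
Also $\Phi_0(G)\le\big(e\max\{1,35\lambda K/d_j\}\big)^{d_j}$, so that
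$$\log\Phi_0(G)\le Cd_j\Lambda\log(e/p). \tag{6}$$

Let $V[x,y]$ consist of the members of $V$ with label $y$ at $x$. If $y$ and $y'$ are apart, then
$$\Phi_t(V[x,y])+\Phi_t(V[x,y'])\le\Phi_t(V)+\Phi_t(V;x). \tag{7}$$
This holds because a sequence counted for either subclass is counted for $V$, and a sequence counted for both can be extended by the pair $\{y,y'\}$ at $x$.

*Step 2: Describing the labels of $g^*$.* Let $U_t$ be independent uniform variables on $[0,1]$, independent of $\mathcal H_T$. Call $t$ *sampled* if $U_t\le\alpha a_t^2$. The expected number of sampled times is at most $\alpha$.

A *code* $c$ is a list $(n_1,y_1),\dots,(n_r,y_r)$ of labels $y_l$ and integers $0=n_0<n_1<\dots<n_r$. Its length is $|c|=1+pn_r+r\theta/2$. Then
$$\sum_ce^{-|c|}=e^{-1}\sum_{r\ge0}\Big(\frac{p}{2(e^p-1)}\Big)^r\le1.$$

A code produces labels as follows. Start with $V_0=G$. At time $t$, the *guess* is the smallest label $y$ maximizing $\Phi_t(V_{t-1}[Y_t,y])$.

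- If $t$ is the $n_l$th sampled time and $V_{t-1}[Y_t,y_l]$ is nonempty, output $y_l$ and let $V_t=V_{t-1}[Y_t,y_l]$.
- Otherwise, output the guess and let $V_t=V_{t-1}$.

For a fixed code, the output at time $t$ depends only on $(a_l,Y_l,U_l)_{l\le t}$.

Call $t$ *bad* for $c$ if it is sampled and $\Phi_t(V_{t-1};Y_t)>\Phi_t(V_{t-1})/2$. Let $B_c$ be the number of bad times, and put $R_t=\Phi_{t-1}(V_{t-1})/\Phi_t(V_{t-1})$. By (5) and Markov's inequality,
$$P(t\text{ is bad}\mid\mathcal H_{t-1},U_1,\dots,U_{t-1})\le\frac{2\alpha}\lambda(R_t-1)=e^{-\theta}(R_t-1).$$
Hence $E\big(e^{\theta B_c}/\prod_tR_t\big)\le1$. Since $V_t\subset V_{t-1}$, telescoping gives $\prod_tR_t\le\Phi_0(G)$. Thus
$$Ee^{\theta B_c}\le\Phi_0(G). \tag{8}$$

Build a random code $c^*$ recursively. It lists the sampled times at which the guess is apart from the label of $g^*$, each with the label of $g^*$. Then $g^*\in V_t$ for all $t$. Let $H$ be the number of entries, so that
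$$E|c^*|\le1+p\alpha+\theta EH/2.$$
At a listed time that is not bad, (7) and the choice of the guess give $\Phi_t(V_t)\le\frac34\Phi_{t-1}(V_{t-1})$. The sequence $\Phi_t(V_t)$ never increases, so there are at most $4\log\Phi_0(G)$ such times. By (4) and (8),
$$EH\le4\log\Phi_0(G)+\frac{E|c^*|+\log\Phi_0(G)}\theta\le5\log\Phi_0(G)+1+p\alpha+\frac{EH}2.$$
Together with (6), this gives
$$EH\le Cd_j\Lambda\log(e/p),\qquad E|c^*|\le Cd_j\Lambda\log^2(e/p). \tag{9}$$

Say that an *error* occurs at $t$ if the output of $c^*$ is apart from the label of $g^*$. This happens exactly when the guess is apart from that label and $t$ is not sampled. The first of these events is determined by $\mathcal H_T$ and $U_1,\dots,U_{t-1}$. Given these, $t$ is sampled with probability $s_t=\min(1,\alpha a_t^2)$, and $a_t^2(1-s_t)\le s_t/\alpha$. Hence
$$E\sum_ta_t^21\{\text{error at }t\}\le EH/\alpha\le Cp\log(e/p). \tag{10}$$

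*Step 3: Combining scales.* Fix $k\ge1$, and use one code for each $j\le k$, with $p=8^{j-k}$. At time $t$, put $z_0=0$. Let $z_j$ be the point nearest to $z_{j-1}$ of the form $(l+\frac12)2^{-j}$, where $l$ is congruent modulo 10 to the output at scale $j$. Break ties downward. Put $h_t^k=z_k$. In all cases $|z_j-z_{j-1}|\le5\cdot2^{-j}$.

Now use the codes $c^*$. Suppose that $|z_{j-1}-g^*(Y_t)|\le3\cdot2^{-j}$, which holds for $j=1$, and that there is no error at scale $j$. Then one admissible point is within $\frac32 2^{-j}$ of $g^*(Y_t)$. It is within $\frac92 2^{-j}$ of $z_{j-1}$, so it equals $z_j$.

By induction, $|h_t^k-g^*(Y_t)|\le\frac32 2^{-k}$ if there is no error at any scale. If the first error is at scale $j$, the distance is at most $13\cdot2^{-j}$. By (10),
$$E\sum_ta_t^2\big(h_t^k-g^*(Y_t)\big)^2\le C4^{-k}+C\sum_{j\le k}4^{-j}8^{j-k}(1+k-j)\le C4^{-k}. \tag{11}$$
By (9), the expected total length of the $k$ codes is at most $C\Lambda L_k^2$, where
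$$L_k=\sum_{j\le k}(1+k-j)\sqrt{d_j}.$$

*Step 4: Chaining.* For fixed codes at levels $k$ and $k-1$, put $x_t=a_t(h_t^k-h_t^{k-1})$. Then for $u>0$,
$$E\exp\Big(\pm u\sum_t\varepsilon_tx_t-\frac{u^2}2\sum_tx_t^2\Big)\le1.$$
Apply (4), adding the lengths of the codes and $\log2$ for the sign. Using (11) and optimizing over $u$, we obtain for the codes $c^*$
$$E\Big|\sum_t\varepsilon_ta_t(h_t^k-h_t^{k-1})\Big|\le C\sqrt\Lambda\,2^{-k}L_k.$$

Let $k_0$ be the least $k\ge1$ with $2^{-k}\le\sigma$. By (11) and the assumption on $\sigma$, the same bound holds at $k=k_0$ with $h^{k_0-1}$ replaced by zero. Also by (11), $\sum_t\varepsilon_ta_th_t^k$ converges in $L^1$ to $\sum_t\varepsilon_ta_tg^*(Y_t)$.

The lemma follows with $\omega(\sigma)=C\sum_{k\ge k_0}2^{-k}L_k$, because
$$\sum_{k\ge1}2^{-k}L_k\le C\sum_{j\ge1}2^{-j}\sqrt{d_j}\le CJ.\qquad\square$$

**Lemma 2** *Let $\xi_1,\dots,\xi_T$ be random signed measures adapted to $(\mathcal G_t)$, with $E(\xi_t\mid\mathcal G_{t-1})=0$ and $E(|\xi_t|\mid\mathcal G_{t-1})\le\mu_t$ for nonrandom measures $\mu_t$. Suppose that, for some $s>0$, $M\ge2$ and $q>2$,*
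$$\|v(\xi_t)\|_2\le s,\qquad\|v(\xi_t)\|_q\le Ms,\qquad\mu_t(\mathcal X)\le Ms.$$
*Then*
$$E\sup_{g\in G}\Big|\sum_t\xi_tg\Big|\le C_qJs\sqrt{T\log M}. \tag{12}$$
*If also $\sup_g\sum_t\mu_t|g|\le\delta Ts$, the left side is at most $s\sqrt T\,\Omega(\delta+T^{-1/2})$. The nondecreasing function $\Omega$ depends only on $q$, $M$ and $N(\cdot)$, and $\Omega(0+)=0$.*

#### Proof of Lemma 2.

Take $s=1$. Using fresh randomization at each time, draw $Y_t$ from $|\xi_t|/v(\xi_t)$ and put
$$w_t=v(\xi_t)\frac{d\xi_t}{d|\xi_t|}(Y_t).$$
If $\xi_t=0$, let $w_t=0$ and let $Y_t$ be a fixed point. Add the randomization to the filtration.

Since $E(w_tg(Y_t)\mid\mathcal G_T)=\xi_tg$, Jensen's inequality allows us to replace $\xi_tg$ by the martingale difference $w_tg(Y_t)$. We have
$$Ew_t^2\le1,\qquad E|w_t|^q\le M^q,\qquad E\big(|w_t|1_A(Y_t)\mid\text{past}\big)\le\mu_t(A). \tag{13}$$

We bound the conditionally centered sums of $w_tg(Y_t)$ for any adapted sequence $W_t=(w_t,Y_t)$ satisfying (13). The first step is sequential symmetrization (Rakhlin, Sridharan and Tewari, 2015). Draw $W_t'$ from the conditional law of $W_t$ given the past, again with fresh randomization. By Jensen's inequality, we may subtract $w_t'g(Y_t')$ in place of the conditional mean.

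Draw a fresh fair sign $\varepsilon_t$. Let $(W_t^+,W_t^-)$ equal $(W_t,W_t')$ if $\varepsilon_t=1$, and $(W_t',W_t)$ otherwise. Then
$$w_tg(Y_t)-w_t'g(Y_t')=\varepsilon_t\big(w_t^+g(Y_t^+)-w_t^-g(Y_t^-)\big).$$
Given the enlarged past, $W_t$ and $W_t'$ are i.i.d. Hence $\varepsilon_t$ is independent of that past and of $W_t^\pm$, and both sequences $W_t^\pm$ satisfy (13). It suffices to bound $E\sup_g|\sum_t\varepsilon_tw_t^\pm g(Y_t^\pm)|$. We drop the superscripts.

Put $B_l=2^lM^{q/(q-2)}$. Split $w_t=\sum_{l\ge0}w_{tl}$ according to the ranges $|w_t|\le B_0$ and $B_{l-1}<|w_t|\le B_l$. Then $Ew_{tl}^2\le e_l$, where $e_0=1$ and $e_l=2^{-(l-1)(q-2)}$ for $l\ge1$.

Lemma 1 applies to $a_t=w_{tl}/\sqrt{Te_l}$, with measures $B_l\mu_t/(Te_l)$ and $K=B_lM/e_l$. Summing over $l$ gives the bound
$$C_q\sqrt T\sum_{l\ge0}\sqrt{e_l(l+\log M)}\ \omega(\sigma_l), \tag{14}$$
where $\sigma_l$ is any admissible value of $\sigma$. The choice $\sigma_l=1$ proves (12).

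The bound just proved also applies to the sequence $(|w_t|,Y_t)$ and the class $\{|g|:g\in G\}$. Under the additional assumption, it gives
$$E\sup_g\frac1T\sum_t|w_t|\,|g(Y_t)|\le\delta+C_qJ\sqrt{(\log M)/T}.$$
We may therefore take $\sigma_l^2$ to be the smaller of 1 and $B_l/e_l$ times the right side. Dominated convergence in (14) proves the last assertion. $\square$

#### Proof of Theorem 1.

Fix $n$ and omit it from the notation. Replace $\mathcal F_i$ by the trivial $\sigma$-field for $i\le0$, which preserves (2). The class $G=\{f/b:f\in F\}$ satisfies the conditions of the lemmas, as one sees by reweighting $Q$ by $b^{-2}$. Put $\zeta_i=b(X_i)\delta_{X_i}$ and $P_i=E\zeta_i$. Then
$$\nu_nf=n^{-1/2}\sum_i(\zeta_i-P_i)(f/b).$$

*Step 1: The decomposition.* For $k\ge1$, the blocks of level $k$ are the sets $((a-1)2^k,a2^k]\cap\{1,\dots,n\}$. For $i$ in block $a$, put $\tau_k(i)=(a-2)2^k$. Put $\tau_0(i)=i$. Then $\tau_k(i)$ decreases in $k$, and $i-\tau_k(i)>2^k$ for $k\ge1$. Define
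$$\pi_i^k=E(\zeta_i\mid\mathcal F_{\tau_k(i)}),\qquad\Delta_i^k=v(\pi_i^k-P_i).$$
Let $u_0=2\psi_0$ and $u_k=2^{k/2}\psi_{2^k}$ for $k\ge1$. Then $\|\Delta_i^k\|_q\le2^{-k/2}u_k$, and this bound is nonincreasing in $k$.

For $k\ge1$, let $A_i^k$ be a positive set in the Hahn decomposition of $\pi_i^k-2P_i$. Since $\mathcal X$ is Polish, its indicator can be chosen jointly measurable with respect to $\mathcal F_{\tau_k(i)}$ and the Borel sets. Take $A_i^k$ empty when $\tau_k(i)\le0$, and also when $k=0$. Since $\pi_i^k\ge2P_i$ on $A_i^k$,
$$P_i(A_i^k)\le\Delta_i^k,\qquad\pi_i^k(A_i^k)\le2\Delta_i^k. \tag{15}$$

Put $S_i^k=\mathcal X\setminus\bigcup_{l\ge k}A_i^l$ and
$$\chi_i^k=1_{S_i^k}\,\pi_i^k+1_{\mathcal X\setminus S_i^k}\,\zeta_i.$$
In words, wherever a forecast has exceeded twice the marginal, we replace the forecast by the observation itself.

We have $\chi_i^0=\zeta_i$, and $\chi_i^k=P_i$ when $2^k>n$. With $\eta_i^k=\chi_i^k-\chi_i^{k+1}$, it follows that
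$$\zeta_i-P_i=\sum_{k:\,2^k\le n}\eta_i^k. \tag{16}$$
Since $S_i^k\subset S_i^{k+1}$,
$$\eta_i^k=1_{S_i^{k+1}}(\chi_i^k-\pi_i^{k+1})=1_{S_i^{k+1}}(\pi_i^k-\pi_i^{k+1})+1_{S_i^{k+1}\setminus S_i^k}(\zeta_i-\pi_i^k). \tag{17}$$

The set $S_i^k$ is known at time $\tau_k(i)$, so $E(\chi_i^k\mid\mathcal F_{\tau_k(i)})=\pi_i^k$. The measure $\chi_i^k$ is nonnegative, and $\pi_i^{k+1}\le2P_i$ on $S_i^{k+1}$. The first form in (17) therefore gives
$$E(\eta_i^k\mid\mathcal F_{\tau_{k+1}(i)})=0,\qquad E(|\eta_i^k|\mid\mathcal F_{\tau_{k+1}(i)})\le4P_i. \tag{18}$$
The second form and (15) give
$$v(\eta_i^k)\le3\Delta_i^k+\Delta_i^{k+1}+\zeta_i(A_i^k). \tag{19}$$

*Step 2: Observations in the exceptional sets.* Fix $k\ge1$ and a block $B$ of level $k+1$. For $0\le l\le k$, put
$$Z_{il}=\pi_i^l(A_i^k)=E\big(\zeta_i(A_i^k)\mid\mathcal F_{\tau_l(i)}\big).$$
By (15), $EZ_{il}\le2E\Delta_i^k$ and $0\le Z_{il}\le\Delta_i^l+\Delta_i^k$. Hence
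$$\|Z_{il}\|_1\le2^{1-k/2}u_k,\qquad\|Z_{il}\|_q\le2^{1-l/2}u_l.$$
With $\kappa=(q-2)/(2q-2)>0$, Hölder's inequality yields
$$\|Z_{il}\|_2\le\|Z_{il}\|_1^\kappa\|Z_{il}\|_q^{1-\kappa}\le2^{1-l/2}\,2^{-\kappa(k-l)/2}(u_k+u_l). \tag{20}$$

Write $\zeta_i(A_i^k)=Z_{ik}+\sum_{l<k}(Z_{il}-Z_{i,l+1})$. For fixed $l<k$, sum the differences over each of the at most $2^{k-l}$ blocks of level $l+1$ in $B$. The sums over odd blocks are martingale differences, and so are the sums over even blocks. By orthogonality,
$$\Big\|\sum_{i\in B}(Z_{il}-Z_{i,l+1})\Big\|_2\le C2^{(k+l)/2}\max_i\|Z_{il}\|_2.$$
The triangle inequality gives the same bound, with $l=k$, for $\sum_{i\in B}Z_{ik}$. By (20),
$$\Big\|\sum_{i\in B}\zeta_i(A_i^k)\Big\|_2\le C_q2^{k/2}\bar u_k,\qquad\bar u_k:=\sum_{l=0}^k2^{-\kappa(k-l)/2}u_l. \tag{21}$$
This also holds for $k=0$, when the left side vanishes.

*Step 3: Summing the levels.* For a block $B$ of level $k+1$, put $\xi_B=\sum_{i\in B}\eta_i^k$ and $\mu_B=4\sum_{i\in B}P_i$. By (19) and (21),
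$$\|v(\xi_B)\|_2\le s_k:=C_q2^{k/2}\bar u_k.$$
Taking $C_q\ge1$, we have $s_k\ge\psi_0$. Both $\|v(\xi_B)\|_q$ and $\mu_B(\mathcal X)$ are at most $2^{k+4}\psi_0$.

By (18), Lemma 2 applies with $M=2^{k+4}$, separately to the odd and the even blocks. When $2^k\le n$ there are at most $n2^{-k}$ blocks. Therefore
$$E\sup_{g\in G}\Big|n^{-1/2}\sum_i\eta_i^kg\Big|\le C_qJ\,\bar u_k\sqrt{k+1}. \tag{22}$$
Finally, since $\psi_m$ is nonincreasing,
$$\sum_{2^k\le n}\bar u_k\sqrt{k+1}\le C_q\sum_{2^l\le n}u_l\sqrt{l+1}\le C_q\Big(\psi_0+\sum_{m\le n}\psi_m\sqrt{\frac{\log(m+1)}m}\Big).$$
Together with (16) and (22), this proves the theorem. $\square$

#### Proof of Theorem 2.

Repeat the preceding proof with the class
$$\{(f-f')/(2b):f,f'\in F,\ \rho_n(f-f')\le\delta\},$$
whose covering numbers are at most $N(\epsilon)^2$. The bounds (22) do not depend on $n$ or $\delta$, and by (1) they are summable in $k$. It therefore suffices to treat a fixed $k$.

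For large $n$, the number $T$ of odd blocks, or of even blocks, lies between $n2^{-k-3}$ and $n2^{-k}$. Every $g$ in the class satisfies $\sum_B\mu_B|g|\le2n\delta$. By the last assertion of Lemma 2, the contribution of level $k$ vanishes as $n\to\infty$ and then $\delta\downarrow0$. This proves Condition 1.

For the second assertion we use the theorem of Maxwell and Woodroofe (2000). It states that the partial sums $S_n$ of a centered, square integrable, adapted, stationary ergodic sequence satisfy the central limit theorem if
$$\sum_nn^{-3/2}\|E(S_n\mid\mathcal F_0)\|_2<\infty.$$
For any function bounded by a multiple of $b$, this series is at most a multiple of $\sum_m\psi_m/\sqrt m$. Hence the finite-dimensional distributions converge.

Assumption 1 makes $F$ totally bounded in $L^2$ of the marginal law, since any finite separated subset remains separated under a suitable empirical measure. Thus $F$ is totally bounded in $L^1$. Weak convergence follows from Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996). $\square$

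#### Proof of Theorem 3.

*Step 1: Amplitudes.* Let $\epsilon_{ji}$, for $j\ge2$ and $i\in\mathbb Z$, be independent fair signs. Put $c_k=\frac15 2^{-k/2}k^{-3/2}$ and
$$Y_{ji}=\sum_{6j<k\le12j}c_k\,\mathrm{sgn}(\epsilon_{j,i-1}+\dots+\epsilon_{j,i-2^k}),$$
where $\mathrm{sgn}(0)=0$. Then $Y_{ji}$ is centered and $|Y_{ji}|\le8^{-j}/2$.

Let $W_j(L)=\sum_{i=1}^LY_{ji}$. For fixed $k$, terms at least $2^k$ periods apart are independent. Hence
$$\|W_j(L)\|_2\le\sum_kc_k\sqrt{2^{k+1}L}\le\sqrt L. \tag{23}$$
On the other hand,
$$\lim_{L\to\infty}\frac1L\mathrm{Cov}\Big(W_j(L),\sum_{i=1}^L\epsilon_{ji}\Big)=\sum_{6j<k\le12j}c_kE|\epsilon_{j1}+\dots+\epsilon_{j,2^k}|\ge c\,j^{-1/2}.$$
By the Cauchy–Schwarz inequality, the limiting variance of $W_j(L)/\sqrt L$ is at least $c/j$. The central limit theorem for bounded stationary finitely dependent sequences (Hoeffding and Robbins, 1948), together with (23), gives
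$$E\,W_j(L)^+\ge c\sqrt{L/j}\quad\text{for all }L\ge L_0(j). \tag{24}$$

*Step 2: The process.* For a half-open interval $I$, let $H_I$ equal $4/|I|$ on the first quarter of $I$, $-4/|I|$ on the third quarter, and zero elsewhere. Then $\int H_I=0$ and $\int|H_I|=2$. The primitive $\phi_I(x)=\int_0^xH_I$ takes values in $[0,1]$. It equals 1 on the second quarter, and it vanishes on the fourth quarter and outside $I$.

Choose sets of consecutive integers $D_r=\{j_r,\dots,j_r'\}$, for $r\ge1$, such that
$$j_1\ge2,\qquad j_{r+1}\ge2j_r',\qquad h_r:=\sum_{j\in D_r}1/j\ge r.$$
Choose distinct primes $n_r\ge2^{12j_r'+1}$, so large that $L_j:=\lfloor n_r/(jh_r)\rfloor\ge\max\{1,L_0(j)\}$ for all $j\in D_r$.

For each $r$, divide time into cycles of length $n_r$, using a uniformly distributed phase. The phases are independent of one another and of the signs. A cycle consists of consecutive stages $j\in D_r$, in increasing order and of lengths $L_j$, followed by idle time.

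Each stage has an interval. The first stage of every cycle uses $[4^{1-j_r},2\cdot4^{1-j_r})$. At the end of stage $j$, the second quarter of its interval is selected if the sum of the $Y_{ji}$ over the stage is positive. Otherwise the fourth quarter is selected. The next stage uses the selected interval. Thus stage $j$ uses an interval of length $4^{1-j}$, and intervals belonging to different $r$ are disjoint.

Define
$$p_i=1+\sum Y_{ji}H_I,$$
where the sum runs over the stages $j$ in progress at time $i$, with their intervals $I$. There is at most one term for each $r$. The terms have disjoint supports and are bounded by $2^{-j}/2$. Hence $p_i$ is a probability density on $[0,1]$ with values in $[1/2,3/2]$.

Let $X_i$ be the $U_i$-quantile of $p_i$, where the $U_i$ are fresh independent uniform variables. The phases evolve by a rotation of $\prod_r\mathbb Z/n_r\mathbb Z$, which is ergodic because the primes are distinct. Its product with an i.i.d. shift is ergodic. Hence $(X_i)$ is stationary and ergodic.

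*Step 3: Dependence.* Let $\mathcal G_i$ be generated by the phases and by all signs and uniform variables up to time $i$. The conditional density of $X_i$ given $\mathcal G_{i-1}$ is $p_i$.

Expand $p_i-1$ into terms $c_k\,\mathrm{sgn}(\cdots)H_I$. Since $12j_r'\le6j_{r+1}$, each $k$ occurs at most once. The interval of stage $j$ depends only on the phases and on sign sequences with indices below $j$. Every term therefore has mean zero, so $X_i$ is uniform.

A term with $2^k<m$ also has conditional mean zero given $\mathcal G_{i-m}$. Consequently
$$\int_0^1|E(p_i\mid\mathcal G_{i-m})-1|\le2\sum_{k\ge1,\ 2^k\ge m}c_k\le Cm^{-1/2}(\log(m+1))^{-3/2}.$$
Conditioning on the smaller natural filtration proves parts 1 and 2. Part 3 follows from the Maxwell–Woodroofe theorem, as in the proof of Theorem 2.

*Step 4: Divergence.* Take $n=2n_r$ and condition on the phases. The sample period contains a complete cycle of type $r$. In the first such cycle, let $W_j$ be the stage sums, and let $x^*$ be the midpoint of the last selected interval.

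If $I$ is the interval of stage $j$ in this cycle, then $\phi_I(x^*)=1\{W_j>0\}$. Intervals of other types do not contain $x^*$, so their primitives vanish there. Therefore
$$\sqrt n\,\nu_n1_{[0,x^*]}=\sum_{j\in D_r}W_j^++R_1+R_2.$$
Here $R_1$ is the contribution of the other cycles of type $r$, and
$$R_2=\sum_{i=1}^n\Big(1\{X_i\le x^*\}-\int_0^{x^*}p_i\Big).$$
Given all the signs, the summands of $R_2$ are independent and centered. So $ER_2^2\le n$.

Since $L_j+2^{12j}\le n_r$, distinct stages use disjoint sets of signs, whether or not they lie in the same cycle. Each stage contributing to $R_1$ contributes a centered partial sum of its $Y_{ji}$, multiplied by $\phi_I(x^*)$. This factor depends only on the chosen cycle and on earlier stages. The contributions are therefore orthogonal, and (23) gives $ER_1^2\le n$.

The variables $W_j^+$ are independent, so by (23) their sum has variance at most $n$. By (24), its mean is at least
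$$c\sum_{j\in D_r}\sqrt{L_j/j}\ge c\sqrt{n/h_r}\sum_{j\in D_r}\frac1j=c\sqrt{nh_r}.$$
Since $h_r\to\infty$, Chebyshev's inequality proves part 4. $\square$

#### Proof of Theorem 5.

Here the constants may depend on those in Assumption 3. Put $q=s/(p+1)>2$, and let $m\ge\ell$ and $m'\ge2m$. The conditional law of $X_{ni}$ given $\mathcal F_{n,i-m'}$ is $E(\Gamma_{ni}(Z_{ni})\mid\mathcal F_{n,i-m'})$. By Hölder's inequality,
$$\big\|v_b\big(\Gamma_{ni}(Z_{ni})-\Gamma_{ni}(Z_{ni}^m)\big)\big\|_q\le C\varphi_m.$$
We may therefore replace $Z_{ni}$ by $Z_{ni}^m$ in both the conditional and the marginal law, at a cost of $C\varphi_m$.

Let $\pi$ and $\pi'$ be the conditional and marginal laws of $Z_{ni}^m$. The remaining distance is at most $C\int(1+|z|)^p\,d|\pi-\pi'|$. Inequality (3), applied to $Z_{ni}^m$ with $r=s/p$ (or $r=\infty$ if $p=0$), bounds its $L^q$ norm by $C(\beta_m^Y)^{1/s}$.

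Hence $\|\Delta_{ni}(m')\|_q\le C\big(\varphi_m+(\beta_m^Y)^{1/s}\big)$. At lags below $2\ell$, the norm is at most $2\|b(X_{ni})\|_q$. Thus (1) and (2) hold, and Theorem 2 applies. $\square$
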